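# Optimal parallel gradient boosting: a conditional distribution for the price of one quantile

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel gradient boosting (PGB) learns $M$ outputs while training only one scalar base model per iteration, on an output drawn at random. Its authors asked which targets allow this economy, and left convergence rates and consistency open. We determine the number of base models that multi-output boosting needs, up to a constant factor. For convex losses with gradients in a set $\mathcal G\subset\mathbb R^M$, a variant of PGB reaches excess risk $2B\,\mathfrak R_T(\mathcal G)$ in $T$ iterations. Here $B$ is the $\ell_1$ budget of the competitor, and $\mathfrak R_T(\mathcal G)$ is the Rademacher complexity of $\mathcal G$ viewed as a class of functions of the output index. For every symmetric $\mathcal G$, no predictor built from $T$ base models can guarantee less than $B\,\mathfrak R_T(\mathcal G)/6$. In quantile regression, moving isotonic regression inside the loop turns $\mathcal G$ into a class of thresholds. All quantiles are then learned at the rate $T^{-1/2}$, which is already optimal for the median alone, with no dependence on $M$. The rate improves to the optimal $T^{-2/3}$ under bounded conditional densities, and the estimator is universally consistent. If crossing quantiles are sorted instead, no ensemble can beat $T^{-2/5}$ in the worst case.

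## 1 Introduction

Boosting several outputs is expensive because each output usually receives its own sequence of base models. The cost is most visible when a conditional distribution is estimated through a fine grid of $M$ quantiles. Chapelle et al. (2026) proposed PGB to avoid it: each iteration fits one base model to the pseudo-residuals of a random output, and a line search then offers that model to all outputs.

They prove that the empirical risk converges for smooth separable losses. The result comes without a rate, and it does not cover the pinball loss on which their estimator relies. They also observe that refining the quantile grid soon stops affecting the estimator. They ask for rates, for Bayes consistency, and for the properties of the targets that make the method work.

Some property is needed, since $M$ unrelated targets cost $M$ times as much as one. We show that what matters is the set of patterns that the pseudo-residuals of one observation can form across the outputs. The outputs act as a population from which the algorithm draws a sample of size $T$. The optimization error of boosting is the error of uniform convergence over that sample.

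**Contributions.** Theorems 1 and 2 make this statement precise for nonsmooth and nonseparable convex losses, with upper and lower bounds that differ by a factor of 12. For gradients with entries $\pm1$, the number of base models is proportional to a VC dimension rather than to $M$. Theorems 3 and 4 then give the following worst-case orders for the excess risk, with no logarithmic factors.

| Forecast built from $T$ base models | Optimal rate |
|---|---|
| Median alone | $T^{-1/2}$ |
| Whole distribution, quantiles sorted | $T^{-2/5}$ |
| Whole distribution, isotonic regression | $T^{-1/2}$ |
| Same, with bounded conditional densities | $T^{-2/3}$ |

We also obtain a finite-sample bound and universal consistency, assuming only $\mathbb E|Y|<\infty$. Our algorithm keeps the random output, the single call to the weak learner and the multidimensional line search of PGB. It changes the pseudo-residuals and the step sizes, and we do not claim these rates for the original algorithm.

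**Organization of this paper.** Section 2 gives the setting and reviews earlier work. Section 3 treats general losses, Section 4 treats conditional distributions, and Section 5 discusses the results. Proofs are collected in Appendix A.

## 2 Background

### 2.1 Problem formulation

We are given data $(x_i,y_i)_{i\le n}$, with labels in an arbitrary set, and a loss $L(y,\cdot):\mathbb R^M\to\mathbb R$. We write
$$\hat{\mathcal R}_n(g)=\frac1n\sum_{i=1}^nL(y_i,g(x_i)),\qquad \langle a,v\rangle=\frac1M\sum_{m=1}^Ma_mv_m .$$
The canonical basis of $\mathbb R^M$ is $(\mathbf e_m)$. The variables $\sigma,\sigma_1,\sigma_2,\dots$ are independent uniform signs, and $c,C$ are positive absolute constants. All selections are assumed measurable.

**Assumption 1 (Single-output weak learner).** The base models form a countable set $\mathcal H=-\mathcal H$ of functions from $\mathcal X$ to $[-1,1]$. Given real numbers $a_1,\dots,a_n$, the weak learner returns a minimizer of $\sum_ia_ih(x_i)$ over $\mathcal H$.

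**Assumption 2 (Gradient set).** There is a compact set $\mathcal G\subset\mathbb R^M$ such that, for all $y$ and $u$, some $a\in\mathcal G$ satisfies $L(y,v)\ge L(y,u)+\langle a,v-u\rangle$ for all $v$.

Thus $L$ is convex with subgradients in $\mathcal G$. We regard each $a\in\mathcal G$ as a function of $m$ and set
$$\mathfrak R_T(\mathcal G)=\max_{m_1,\dots,m_T}\ \mathbb E\max_{a\in\mathcal G}\frac1T\sum_{t=1}^T\sigma_ta_{m_t},$$
where the indices may repeat. Given budgets $B_1,\dots,B_M\ge0$ with mean $B>0$, we compete with
$$\mathcal F=\{f:\ f_m\in B_m\operatorname{conv}(\mathcal H)\text{ for every }m\}.$$
Each output of the competitor may use its own base models, in any number. No shared structure is assumed.

### 2.2 Related works

**Multi-output boosting.** Joly et al. (2019) fit base models to random projections of the residuals and prove convergence on the training data. Iosipoi and Vakhrushev (2022) bound the error that sketching causes in a split score. Selecting an atom from one signal and using it for all signals goes back to vector greedy approximation in Hilbert spaces (Lutoborski & Temlyakov, 2003). Bounds free of the number of classes are known for multiclass boosting under weak learning conditions (Brukhim et al., 2023; Zou & Xu, 2026). We make no such condition. For general losses, see Grubb and Bagnell (2011) on nonsmooth boosting and Wang et al. (2015) on boosting under an $\ell_1$ budget.

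**Potentials and random playouts.** Our algorithm turns Maurey's sampling argument (Pisier, 1981) into a potential, in the manner of drifting games (Schapire, 2001). Replacing future rounds by random signs is the playout technique of Rakhlin et al. (2012). That random covariates bring classical Rademacher complexity into online learning is due to Rakhlin et al. (2011). Here the output indices play the role of these covariates.

**Multiple quantiles.** Sorting and isotonic regression both repair crossing quantiles without increasing the summed pinball loss (Chernozhukov et al., 2010; Fakoor et al., 2023). We know of no earlier separation between their rates. The loss of Section 4 is a discretized dual objective of vector quantile regression (Carlier et al., 2016). Ding et al. (2025) evaluate pinball gradients after isotonic regression to obtain online calibration.

Omniprediction also competes on many losses at once. Gopalan et al. (2024) use a number of weak learner calls that scales with the number of statistics predicted. Kim et al. (2026) treat several quantiles online against finitely many forecasters, and Casacuberta et al. (2026) convert online strategies into oracle reductions. To our knowledge, none of these works determines the size of a multi-output ensemble.

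## 3 Perturbed parallel gradient boosting

### 3.1 General procedure

Suppose for a moment that the competitor $f$ were known. We could draw $T$ outputs, draw one base model from the mixture defining each of them, and rescale to obtain an unbiased estimate of $f$. This estimate is very noisy in each output, but the loss only sees the noise through $\mathcal G$. Our algorithm replaces knowledge of $f$ by the weak learner, and adds the noise of the remaining iterations in advance.

Let $p_m=B_m/(MB)$. For $k\ge0$, define the perturbation
$$Z_k=2MB\sum_{s=1}^k\sigma_s\mathbf e_{\mu_s},\qquad \mu_1,\mu_2,\dots\text{ independent with law }p .$$

> **Algorithm 1.** Choose checkpoints $0=t_0<t_1<\dots$, the last of which is $T$. Set $S_0=0$. For $t=1,\dots,T$:
>
> 1. Let $k=t_j-t$, where $t_j$ is the first checkpoint with $t_j\ge t$. In the *exact* version, put
> $$\Lambda_{t,i}(v)=\mathbb E\big[\,t\,L\big(y_i,(v+Z_k)/t\big)\big].$$
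> In the *sampled* version, replace the expectation by one fresh draw of $Z_k$ for each $i$.
> 2. Draw $m_t$ from $p$ and compute the pseudo-residuals
> $$a_i=\frac{\Lambda_{t,i}(S_{t-1}(x_i)+MB\mathbf e_{m_t})-\Lambda_{t,i}(S_{t-1}(x_i)-MB\mathbf e_{m_t})}{2B}.$$
> 3. Call the weak learner to obtain $h_t\in\operatorname{argmin}_h\sum_ia_ih(x_i)$.
> 4. Minimize $\sum_i\Lambda_{t,i}(S_{t-1}(x_i)+h_t(x_i)\gamma)$ over the box $|\gamma_m|\le B_m+MB\,\mathbb 1\{m=m_t\}$. Any $\gamma_t$ in the box that does at least as well as $MB\mathbf e_{m_t}$ is acceptable.
> 5. Set $S_t=S_{t-1}+h_t\gamma_t$ and $g_t=S_t/t$.
>
> Return $g_T=\frac1T\sum_th_t\gamma_t$.

**Theorem 1 (Convergence rate).** *Under Assumptions 1 and 2, the exact version with checkpoints $0,T$ satisfies*
$$\mathbb E\,\hat{\mathcal R}_n(g_T)\le\inf_{f\in\mathcal F}\hat{\mathcal R}_n(f)+2B\,\mathfrak R_T(\mathcal G).$$

This bound cannot be improved by more than a constant, even by methods that choose their base models with unlimited computation and combine them nonlinearly.

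**Theorem 2 (Matching lower bound).** *Let $\mathcal G=-\mathcal G$ be any nonempty compact subset of $\mathbb R^M$, and let $T\ge1$ and $B>0$. There are a dataset, a finite class $\mathcal H$, budgets with mean $B$ and a loss satisfying Assumption 2 with the following property. Every predictor $g$ that is a function of at most $T$ base models satisfies*
$$\hat{\mathcal R}_n(g)\ge\inf_{f\in\mathcal F}\hat{\mathcal R}_n(f)+\tfrac16B\,\mathfrak R_T(\mathcal G).$$

Consider a family of symmetric gradient sets $\mathcal G_M$. By these theorems, every accuracy can be reached with a number of base models bounded in $M$ if and only if $\sup_M\mathfrak R_T(\mathcal G_M)\to0$ as $T\to\infty$.

**Corollary 1.** *Let $\mathcal G=-\mathcal G\subset\{-1,1\}^M$ have VC dimension $v\ge1$ as a class of functions of $m$. For $\varepsilon\le cB$, the worst-case number of base models needed for excess risk $\varepsilon$ is of order $vB^2/\varepsilon^2$.*

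Indeed, $\mathfrak R_T(\mathcal G)\le C\sqrt{v/T}$ for any class of VC dimension $v$ (Vershynin, 2018, Section 8.3). Cycling through a shattered set gives $\mathfrak R_T(\mathcal G)\ge c\min\{1,\sqrt{v/T}\}$. The separable absolute loss has $v=M$, while a class of thresholds has bounded VC dimension.

### 3.2 Implementation details

With the default step $\gamma_t=MB\mathbf e_{m_t}$, an iteration of the sampled version needs one call to the weak learner. It also needs one perturbation and two evaluations of the loss per observation. A perturbation can be drawn using $O(M)$ binomial variables.

If the weak learner minimizes $\frac1n\sum_ia_ih(x_i)$ only up to an expected error $\delta$, the bound of Theorem 1 increases by $B\delta$; see the proof of Lemma 3. For example, with the default step, the exact $a_i$ may be replaced by averages over $R$ draws. This gives $\delta\le2\max_{a\in\mathcal G}\|a\|_\infty/\sqrt R$. For quantile regression, we show next that a single draw is enough.

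## 4 Estimation of conditional distributions

### 4.1 Multiple quantile regression

From now on, the observations are independent copies of $(X,Y)$, with $Y$ real and $\mathbb E|Y|<\infty$. All budgets equal $B$, so that $m_t$ is uniform. We use the levels $\tau_m=(m-\frac12)/M$, the pinball loss and the weighted interval score:
$$\ell_\tau(y,u)=(u-y)_+-\tau(u-y),\qquad \operatorname{WIS}(y,v)=\frac1M\sum_m\ell_{\tau_m}(y,v_m).$$
The gradient of the WIS has entries $\mathbb 1\{y<v_m\}-\tau_m$. Because quantiles can cross, all $2^M$ patterns occur. We keep only the monotone patterns, and train with
$$\tilde L(y,v)=\max_{0\le j\le M}\frac1M\sum_m\big(\mathbb 1\{m>j\}-\tau_m\big)(v_m-y).$$
Let $\mathbf{IR}$ denote isotonic regression, the Euclidean projection onto nondecreasing vectors.

**Lemma 1.** *For all $y$ and $v$,*
$$\operatorname{WIS}(y,\mathbf{IR}v)\le\tilde L(y,v)\le\operatorname{WIS}(y,v).$$
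*The vector $(\mathbb 1\{y<(\mathbf{IR}v)_m\}-\tau_m)_m$ is a subgradient of $\tilde L(y,\cdot)$ at $v$. The loss $\tilde L$ satisfies Assumption 2 with a set $\mathcal G$ for which $\mathfrak R_T(\mathcal G)\le T^{-1/2}$.*

Training with $\tilde L$ therefore amounts to computing the usual pseudo-residuals after isotonic regression. Define the best risk at one level, and the Rademacher complexity of the base models, by
$$\phi_B(\tau)=\inf_{f\in B\operatorname{conv}(\mathcal H)}\mathbb E\,\ell_\tau(Y,f(X)),\qquad r_n=\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_i\sigma_ih(X_i).$$

**Theorem 3 (All quantiles for the price of one).** *Under Assumption 1, run the sampled version of Algorithm 1 with the loss $\tilde L$, and let*
$$\Delta=\mathbb E\operatorname{WIS}\big(Y,\mathbf{IR}g_T(X)\big)-\frac1M\sum_m\phi_B(\tau_m).$$

*(a) With checkpoints $0,T$, for every $M$,*
$$\Delta\le\frac{2B}{\sqrt T}+16Br_n .$$

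*(b) Let $T$ be a power of two, with checkpoints $0,1,2,4,\dots,T$. Let $K$ bound the conditional density of $Y$ given $X$, with $K=\infty$ if there is no such bound. Then, for every $M$,*
$$\Delta\le CB\min\big\{T^{-1/2},\,(1+KB)^{1/3}T^{-2/3}\big\}+32Br_n .$$

The algorithm does not need to know $K$. Neither the optimization term nor the statistical term depends on $M$, and the grid may have many more levels than there are iterations.

### 4.2 Consistency

For a distribution function $F$, the continuous ranked probability score is
$$\operatorname{CRPS}(y,F)=\int\big(F(s)-\mathbb 1\{y\le s\}\big)^2ds=2\int_0^1\ell_\tau\big(y,F^{-1}(\tau)\big)\,d\tau .\tag{1}$$
For the second equality, see Gneiting and Ranjan (2011). We measure a forecast $\hat F$ against the best $\ell_1$-bounded model at every level:
$$\mathcal C_B=2\int_0^1\phi_B(\tau)\,d\tau,\qquad \mathcal E_B(\hat F)=\mathbb E\operatorname{CRPS}(Y,\hat F_X)-\mathcal C_B .$$
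Our estimator $\hat F_x$ puts mass $1/M$ on each component of $\mathbf{IR}g_T(x)$. The true conditional distribution function is denoted $F_x$.

**Corollary 2.** *In both cases of Theorem 3, $\mathcal E_B(\hat F)\le2\Delta+B/(2M^2)$. Suppose moreover that the span of $\mathcal H$ is dense in $L^1(P_X)$, and that as $n\to\infty$,*
$$M\to\infty,\qquad B\to\infty,\qquad B/\sqrt T\to0,\qquad Br_n\to0 .$$
*Then $\mathbb E\int(\hat F_X(s)-F_X(s))^2ds\to0$.*

For instance, signed indicators of boxes with rational corners in $\mathbb R^d$ have a dense span for every $P_X$, and $r_n\le C\sqrt{d/n}$. The estimator is then universally consistent, however fast $M$ and $T$ grow.

The only term involving $M$ is $B/(2M^2)$. It is dominated by the optimization term once $M\ge T^{1/3}$. This parallels the saturation observed by Chapelle et al. (2026).

### 4.3 Optimality

**Theorem 4 (Lower bounds for conditional distributions).** *Let $B>0$ and $T\ge1$. For each statement below, there are a distribution of $(X,Y)$ and a finite class $\mathcal H$ for which it holds.*

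*(a) Every forecast that is a function of at most $T$ base models has $\mathcal E_B\ge B/(6\sqrt T)$. Every such predictor of the median has pinball risk at least $\phi_B(1/2)+B/(6\sqrt T)$.*

*(b) The conditional densities are bounded by $4/B$, and every such forecast has $\mathcal E_B\ge cBT^{-2/3}$.*

*(c) Let $M$ be arbitrary, and let the components of $g$ lie in the span of the constants and of $T$ base models. Let $\hat F_x$ put mass $1/M$ on each component of $g(x)$, which amounts to sorting the quantiles. Then*
$$2\,\mathbb E\operatorname{WIS}(Y,g(X))-\mathcal C_B\ \ge\ \mathcal E_B(\hat F)\ \ge\ cBT^{-2/5}.$$

*Conversely, for every distribution and every class, some $M$ and some $g$ as in (c) make the left-hand side at most $CBT^{-2/5}$.*

Part (c) does not depend on how the ensemble is trained. Reaching accuracy $\varepsilon$ takes of order $(B/\varepsilon)^{5/2}$ base models with sorting, and $(B/\varepsilon)^2$ with isotonic regression. Isotonic regression averages the errors of neighbouring levels, whereas sorting only permutes them.

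## 5 Discussion

The worst-case cost of multi-output boosting is governed by the complexity of the gradients across outputs. This suggests how to design losses for other structured targets. One looks for a convex surrogate with few gradient patterns which, after post-processing, still controls the loss of interest. Our guarantees hold even with the default step, which updates a single output. For quantiles, isotonic regression alone therefore provides all the sharing needed in the worst case.

Several questions remain. Our lower bounds concern the number of base models, and the statistical term $Br_n$ may be improvable in well-specified models. For smooth losses, we expect a localized complexity to replace $\mathfrak R_T(\mathcal G)$. We have run no experiments. Finally, Theorem 4(c) limits the training objective of the original PGB, but it does not settle the rate of that algorithm when isotonic regression is applied only at the end.

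## Appendix A. Proofs of theoretical results

### A.1 Proof of Theorem 1

Put $N(w)=\max_{a\in\mathcal G}\langle a,w\rangle$. Define $\lambda_0(y,w)=N(w)$ and $\lambda_t(y,w)=tL(y,w/t)$ for $t\ge1$. These functions are convex in $w$. For all $u,w$ and $t\ge1$,
$$\lambda_t(y,w)\le\lambda_{t-1}(y,w-u)+L(y,u).\tag{2}$$
For $t=1$, apply Assumption 2 at the point $w$. For $t\ge2$, apply convexity to $\frac wt=\frac{t-1}t\cdot\frac{w-u}{t-1}+\frac1tu$.

**Lemma 2.** *Let $\xi=\epsilon MB\mathbf e_\mu$ be independent of $Z_k$, where $\mu$ has law $p$ and $\epsilon$ is a random sign that may depend on $\mu$. For $t\ge1$,*
$$\mathbb E\lambda_t(y,w+\xi+Z_k)\le\mathbb E\lambda_{t-1}(y,w+Z_{k+1})+L(y,\mathbb E\xi).$$

*Proof.* Let $\xi'$ be an independent copy of $\xi$. For every convex $\lambda$ and fixed $v$,
$$\mathbb E\lambda(v+\xi-\mathbb E\xi)\le\mathbb E\lambda(v+\xi-\xi')=\mathbb E\lambda(v+\sigma\xi-\sigma\xi')\le\mathbb E\lambda(v+2\sigma\xi).$$
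The last step is convexity at the midpoint of $v+2\sigma\xi$ and $v-2\sigma\xi'$, which have the same law. Apply (2) with $u=\mathbb E\xi$, and then this inequality with $\lambda=\lambda_{t-1}(y,\cdot)$, conditionally on $Z_k$. The sign $\sigma\epsilon$ is uniform and independent of $\mu$, so $Z_k+2\sigma\xi$ has the law of $Z_{k+1}$. ∎

**Lemma 3.** *Fix $f\in\mathcal F$. Given $m_t$, let $\epsilon_i$ be a fresh random sign with mean $u_i=f_{m_t}(x_i)/B_{m_t}$. In both versions of the algorithm,*
$$\sum_i\Lambda_{t,i}(S_t(x_i))\le\sum_i\mathbb E_{\epsilon_i}\Lambda_{t,i}\big(S_{t-1}(x_i)+\epsilon_iMB\mathbf e_{m_t}\big).$$

*Proof.* Let $\bar\Lambda_i$ be the mean of the two values that define $a_i$. By convexity, for $|u|\le1$,
$$\Lambda_{t,i}(S_{t-1}(x_i)+uMB\mathbf e_{m_t})\le\bar\Lambda_i+Ba_iu,$$
with equality at $u=\pm1$. By step 4, the left-hand side of the lemma is at most $\sum_i(\bar\Lambda_i+Ba_ih_t(x_i))$. Since $f_{m_t}/B_{m_t}\in\operatorname{conv}(\mathcal H)$, step 3 gives $\sum_ia_ih_t(x_i)\le\sum_ia_iu_i$. Finally, $\sum_i(\bar\Lambda_i+Ba_iu_i)$ is the right-hand side of the lemma. ∎

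*Proof of Theorem 1.* Let $t'<t''$ be consecutive checkpoints. For $t'\le t\le t''$, put
$$P_t=\frac1n\sum_i\mathbb E\lambda_t\big(y_i,S_t(x_i)+Z_{t''-t}\big).$$
The data are fixed, and the expectation is over the algorithm and an independent perturbation.

The vector $\epsilon_iMB\mathbf e_{m_t}$ is independent of $S_{t-1}$. Its mean is $f(x_i)$, because $p_mMB=B_m$. In the exact version, Lemmas 3 and 2 therefore give $P_t\le P_{t-1}+\hat{\mathcal R}_n(f)$ for $t'<t\le t''$. Summing,
$$t''\,\mathbb E\hat{\mathcal R}_n(g_{t''})\le P_{t'}+(t''-t')\hat{\mathcal R}_n(f).\tag{3}$$
For $t'=0$ and $t''=T$, we conclude with
$$P_0=\mathbb EN(Z_T)=2B\,\mathbb E\max_{a\in\mathcal G}\sum_{s=1}^T\sigma_sa_{\mu_s}\le2BT\,\mathfrak R_T(\mathcal G).\qquad∎$$

### A.2 Proof of Theorem 2

Let $m_1,\dots,m_T$ attain $\mathfrak R_T(\mathcal G)$. The dataset contains every $x\in\{-1,1\}^{T\times3}$ once, with label
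$$y(x)=\frac{MB}{3T}\sum_{t,l}x_{t,l}\,\mathbf e_{m_t}.$$
Take $\mathcal H=\{\pm x_{t,l}\}$, $B_m=MB\,\#\{t:m_t=m\}/T$ and $L(y,v)=N(v-y)$. Assumption 2 holds, and $N$ is a seminorm because $\mathcal G=-\mathcal G$. The function $x\mapsto y(x)$ belongs to $\mathcal F$, so the infimum of the risk is zero.

Let $g$ depend only on a set $A$ of coordinates, which we may enlarge to size $T$. Split the sum defining $y$ as $y_A+y_{A^c}$. For uniform $x$, the vector $y_{A^c}$ is symmetric and independent of $g-y_A$. Hence
$$\hat{\mathcal R}_n(g)\ge\mathbb EN(y_{A^c})\ge\mathbb EN(y)-\mathbb EN(y_A).$$
By definition, $\mathbb EN(y_A)\le\frac B3\mathfrak R_T(\mathcal G)$. Each sum $x_{t,1}+x_{t,2}+x_{t,3}$ is a uniform sign times an independent magnitude with mean $3/2$. Jensen's inequality over the magnitudes gives $\mathbb EN(y)\ge\frac B2\mathfrak R_T(\mathcal G)$. The result follows. ∎

### A.3 Proof of Lemma 1

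The WIS is the maximum of the expression defining $\tilde L$ over all patterns in $\{0,1\}^M$. This gives the upper bound.

Let $q=\mathbf{IR}v$ and $j_y=\#\{m:q_m\le y\}$. For any nondecreasing $w$, the vector $q+\delta w$ is nondecreasing for $\delta>0$. Optimality of $q$ then gives $\langle v-q,w\rangle\le0$. For $w=(\mathbb 1\{m>j_y\})_m$, small negative $\delta$ is also feasible, so equality holds. Therefore
$$\sum_{m>j}(v_m-y)\le\sum_{m>j}(q_m-y)\quad\text{for all }j,\text{ with equality at }j=j_y.\tag{4}$$
The right-hand side is largest at $j_y$. Hence $j_y$ attains the maximum in $\tilde L(y,v)$, which identifies the subgradient. Moreover, since $\tau=(\tau_m)_m$ is nondecreasing,
$$\tilde L(y,v)=\operatorname{WIS}(y,q)-\langle\tau,v-q\rangle\ge\operatorname{WIS}(y,q).$$

Take $\mathcal G=\{(\mathbb 1\{m>j\}-\tau_m)_m:0\le j\le M\}$. In $\mathfrak R_T(\mathcal G)$, the terms $\sigma_t\tau_{m_t}$ have mean zero and do not depend on $j$. Order the $m_t$ decreasingly. The reflection principle gives
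$$T\,\mathfrak R_T(\mathcal G)\le\mathbb E\max_{0\le k\le T}\sum_{t\le k}\sigma_t\le\mathbb E\Big|\sum_{t\le T}\sigma_t\Big|\le\sqrt T.\qquad∎$$

### A.4 Proof of Theorem 3

We use two standard facts (Ledoux & Talagrand, 1991, Chapters 4 and 6).

- *Symmetrization.* The expected supremum of a centered sum of independent terms is at most twice the expected supremum of the uncentered terms multiplied by independent uniform signs.
- *Contraction.* For bounded $V\subset\mathbb R^n$, we have $\mathbb E\sup_{v\in V}\sum_i\sigma_i(v_i)_+\le\mathbb E\sup_{v\in V}\sum_i\sigma_iv_i$.

Let $\hat r_n$ be $r_n$ computed conditionally on the data.

**Lemma 4.** *Fix points $x_i$, real numbers $y_i$, offsets $o_i\in\mathbb R^M$, and $b_1,\dots,b_M\ge0$ with mean $\bar b$. Taking the supremum over all $g$ with $g_m\in b_m\operatorname{conv}(\mathcal H)$,*
$$\mathbb E\sup_g\frac1n\sum_i\sigma_i\tilde L\big(y_i,o_i+g(x_i)\big)\le2\bar b\,\hat r_n .$$

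*Proof.* Put $z_{i,m}=o_{i,m}+g_m(x_i)-y_i$. Define $A_{i,0}=0$ and $A_{i,m}=(A_{i,m-1}+z_{i,m})_+$. By induction, $A_{i,M}=\max_j\sum_{m>j}z_{i,m}$. Hence
$$M\tilde L\big(y_i,o_i+g(x_i)\big)=A_{i,M}-\sum_m\tau_mz_{i,m}.$$
The Rademacher average of $(z_{i,m})_i$ is $b_m\hat r_n$. By contraction and subadditivity, that of $(A_{i,m})_i$ exceeds that of $(A_{i,m-1})_i$ by at most $b_m\hat r_n$. So $A_{i,M}$ contributes at most $M\bar b\,\hat r_n$, and so does the linear term. ∎

The next lemma reflects the cube-root behaviour familiar from isotonic regression (Zhang, 2002). A maximal function lets us avoid any lower bound on the density.

**Lemma 5.** *Let $Y$ have a density bounded by $K$ and be independent of $Z_t$. Put $\beta=2B/\sqrt t$. For every $v\in\mathbb R^M$,*
$$\mathbb E\big[\tilde L(Y,v+Z_t/t)-\tilde L(Y,v)\big]\le CK^{1/3}\beta^{4/3}.$$

*Proof.* Let $q=\mathbf{IR}v$, and let $\nu$ put mass $1/M$ on each $q_m$. Define
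$$\kappa(y)=\sup_{\delta>0}\frac{\nu([y-\delta,y+\delta])}{2\delta}.$$
Fix $y$ outside the support of $\nu$, so that $0<\kappa=\kappa(y)<\infty$. Let $j_y$ be as in (4), and put
$$\zeta(j)=\frac{2B}t\sum_{s\le t}\sigma_s\mathbb 1\{\mu_s>j\},\qquad D(j)=\frac1M\sum_{m>j_y}(v_m-y)-\frac1M\sum_{m>j}(v_m-y).$$
After removing terms with mean zero, the expected increase of the loss at $y$ equals
$$\mathbb E\max_j\big[\zeta(j)-\zeta(j_y)-D(j)\big].\tag{5}$$

Let $\ell=|j-j_y|/M$. By (4), $D(j)$ is at least $\frac1M\sum|q_m-y|$, where the sum runs over the $\ell M$ indices between $j$ and $j_y$. At most $2\kappa\delta M$ of these terms are $\le\delta$. Hence
$$D(j)\ge\int_0^\infty(\ell-2\kappa\delta)_+\,d\delta=\frac{\ell^2}{4\kappa}.$$

For $\ell>0$, let $\zeta^*(\ell)$ be the maximum of $|\zeta(j)-\zeta(j_y)|$ over $|j-j_y|\le\ell M$. Given the $\mu_s$, the increments on each side of $j_y$ form a martingale. Doob's inequality gives $\mathbb E\zeta^*(\ell)^2\le8\beta^2\ell$.

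Split the range of $j$ dyadically, starting from some $\ell_0>0$, and use $(u-a)_+\le u^2/(4a)$. The quantity (5) is then at most
$$\mathbb E\zeta^*(\ell_0)+\sum_{k\ge0}\frac{\kappa\,\mathbb E\zeta^*(2^{k+1}\ell_0)^2}{4^k\ell_0^2}\le\beta\sqrt{8\ell_0}+\frac{32\beta^2\kappa}{\ell_0}.$$
With $\ell_0=(\beta\kappa)^{2/3}$, this is at most $35\,\beta^{4/3}\kappa^{1/3}$.

By the Hardy–Littlewood inequality, the set $\{\kappa>u\}$ has Lebesgue measure at most $3/u$. Thus $\mathbb P(\kappa(Y)>u)\le3K/u$, and $\mathbb E\kappa(Y)^{1/3}\le\frac32(3K)^{1/3}$. ∎

*Proof of Theorem 3.* Write $\mathcal R$ and $\hat{\mathcal R}_n$ for the population and empirical risks under $\tilde L$. Fix $f\in\mathcal F$, and let $\Delta_t=\mathbb E\mathcal R(g_t)-\mathcal R(f)$. By Lemma 1, it suffices to bound $\Delta_T$ uniformly in $f$. We apply Lemma 4 twice.

*Effect of sampling.* Condition on the data, on the past and on $m_t$. The sampled loss at $S_{t-1}+h\gamma$ equals
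$$\tilde L\big(ty_i,\ S_{t-1}(x_i)+Z^{(i)}+h(x_i)\gamma\big),$$
where the draws $Z^{(i)}$ are independent. All allowed updates $h\gamma$ lie in a class of the kind in Lemma 4, with $\bar b=2B$. By symmetrization, the exact average loss at $S_t$ exceeds the sampled one by at most $8B\hat r_n$ in expectation.

Averaging the right-hand side of Lemma 3 over the draws gives its exact version, since it involves neither $h_t$ nor $\gamma_t$. So (3) holds for the sampled algorithm with $\hat{\mathcal R}_n(f)+8B\hat r_n$ in place of $\hat{\mathcal R}_n(f)$.

*Generalization.* The $m$-th component of $g_t$ lies in $b_m\operatorname{conv}(\mathcal H)$, where
$$b_m=B+MB\,\#\{s\le t:m_s=m\}/t.$$
These numbers have mean $2B$ and are independent of the data. Conditioning on them and symmetrizing gives, for every fixed $o\in\mathbb R^M$,
$$\big|\mathbb E\mathcal R(g_t+o)-\mathbb E\hat{\mathcal R}_n(g_t+o)\big|\le8Br_n .\tag{6}$$

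For part (a), combine (3) and (6) with the bound $P_0\le2B\sqrt T$ from Lemma 1.

For part (b), the same argument gives $\Delta_1\le2B+16Br_n$. Between the checkpoints $t$ and $2t$, we have $P_t=t\,\mathbb E\hat{\mathcal R}_n(g_t+Z_t/t)$. Apply (6) to both sides of (3), conditioning on $Z_t$ on the right. This yields
$$2t\Delta_{2t}\le t\Delta_t+t\omega_t+32tBr_n,\qquad \omega_t=\mathbb E\big[\mathcal R(g_t+Z_t/t)-\mathcal R(g_t)\big].$$
Lemma 1 gives $\omega_t\le\mathbb EN(Z_t/t)\le2Bt^{-1/2}$. Lemma 5, applied conditionally on $X$ and $g_t$, gives $\omega_t\le CK^{1/3}B^{4/3}t^{-2/3}$. Summing over $t=1,2,4,\dots,T/2$,
$$T\Delta_T\le2B+C\min\{BT^{1/2},K^{1/3}B^{4/3}T^{1/3}\}+32TBr_n .\qquad∎$$

### A.5 Proof of Corollary 2

The pinball loss is affine in $\tau$. By (1), the CRPS of the uniform distribution on a nondecreasing vector $q$ is therefore $2\operatorname{WIS}(y,q)$.

The function $\phi_B$ is an infimum of affine functions whose slopes lie in an interval of length $2B$. So it is concave, and its chord slopes $s_1\ge\dots\ge s_{2M}$ on the grid of mesh $1/(2M)$ satisfy $s_1-s_{2M}\le2B$. Comparing $\phi_B$ with its linear interpolant on this grid gives
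$$\frac1M\sum_m\phi_B(\tau_m)\le\int_0^1\phi_B+\frac1{8M^2}\sum_m(s_{2m-1}-s_{2m})\le\frac{\mathcal C_B}2+\frac B{4M^2}.\tag{7}$$
This proves the first claim.

Fix $B'$. Eventually $\phi_B\le\phi_{B'}$, so Theorem 3 and (7) give $\limsup\mathbb E\operatorname{CRPS}(Y,\hat F_X)\le\mathcal C_{B'}$.

The conditional $\tau$-quantile is integrable, being bounded in absolute value by $\mathbb E[|Y|\mid X]/\min(\tau,1-\tau)$. By density, $\phi_{B'}(\tau)$ decreases to its pinball risk as $B'\to\infty$. Since $0\le\phi_{B'}\le\mathbb E|Y|$, dominated convergence and (1) give $\mathcal C_{B'}\to\mathbb E\operatorname{CRPS}(Y,F_X)$. We conclude with the identity
$$\mathbb E\operatorname{CRPS}(Y,\hat F_X)-\mathbb E\operatorname{CRPS}(Y,F_X)=\mathbb E\int(\hat F_X-F_X)^2.\tag{8}$$
∎

### A.6 Proof of Theorem 4

**Part (a).** Let $X$ be uniform on $\{-1,1\}^{2T}$, let $\mathcal H=\{\pm x_j\}$, and let $Y=\frac B{2T}\sum_jX_j$. Then $\phi_B=0$.

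A forecast ignores at least $T$ coordinates. The contribution $\xi$ of $T$ ignored coordinates is symmetric and independent of the rest. Khintchine's inequality gives $\mathbb E|\xi|\ge\frac B{2T}\sqrt{T/2}$. The pinball risk at level $\tau$ is therefore at least $\min(\tau,1-\tau)B/(2\sqrt{2T})$. Take $\tau=1/2$ for the median, and integrate using (1) for the CRPS.

**Common setting for (b) and (c).** By scaling $Y$, we may take $B=2$. Let $u$ be uniform on $\{-1,1\}^k$, and let $J$ be an independent uniform element of $\{1,\dots,k\}$. The base models will include $k$ groups of $d$ functions each. If $n_j$ models of group $j$ are used, the set
$$\mathcal J=\{j:n_j\le2T/k\}$$
has at least $k/2$ elements.

In both constructions, every conditional quantile is within $1/(4\sqrt d)$ of $2\operatorname{conv}(\mathcal H)$ in $L^1$. By (1) and (8),
$$\mathcal E_2(\hat F)\ge Q-\frac1{2\sqrt d},\qquad Q=\mathbb E\int(\hat F_X-F_X)^2 .$$
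It suffices to prove $Q\ge c/k^2$ with $c$ independent of $d$, and then to take $d$ large.

**Part (b).** Let $k=\lceil2T^{1/3}\rceil$. Given $u$, let $z_{j,l}$ be independent signs with mean $u_j/k$, for $j\le k$ and $l\le d$. Set $X=(u,z)$ and $\mathcal H=\{\pm1,\pm z_{j,l}\}$. With $V$ independent and uniform on $[-\frac14,\frac14]$, let
$$Y=(J+u_J/4+V)/k .$$
The conditional density is at most $2$. Each conditional quantile has the form $\alpha+u_j/(4k)$ with $|\alpha|\le5/4$. It is approximated as required by $\alpha+\frac1{4d}\sum_lz_{j,l}$.

On the interval $[(j-\frac12)/k,(j+\frac12)/k]$, the function $F_X$ equals a fixed function minus $u_j\chi_j$. Here $\chi_j$ is a triangle of height $1/(2k)$, so that $\int\chi_j^2=1/(12k^3)$.

For $j\in\mathcal J$, we have $n_j\le k^2/4$. Given either value of $u_j$, the $\chi^2$ divergence of the observed coordinates of group $j$ from the uniform law is $(1+k^{-2})^{n_j}-1\le e^{1/4}-1$. The two conditional laws are thus within $\sqrt{e^{1/4}-1}<3/5$ in total variation. This distance equals $\mathbb E|\bar u_j|$, where $\bar u_j$ is the conditional mean of $u_j$ given the models used. Hence $\mathbb E(1-\bar u_j^2)\ge2/5$, and
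$$Q\ge\frac k2\cdot\frac25\cdot\frac1{12k^3}=\frac1{60k^2}.$$

**Part (c).** The first inequality holds because sorting does not increase the WIS. Indeed, $\sum_m(v_m-y)_+$ is invariant under permutations, and sorting maximizes $\sum_m\tau_mv_m$.

Let $k=\lceil T^{1/5}\rceil$. Let $W$ be uniform on $\{0,1\}$, and let the $z_{j,l}$ be uniform signs, all independent. Set $X=(W,u,z)$ and
$$Y=W\,\frac{J+u_J/4}k,\qquad h_{j,l}=(1-W)z_{j,l}+W\,\frac{u_j}k,\qquad \mathcal H=\{\pm1,\pm W,\pm h_{j,l}\}.$$
The quantiles at levels in $((j-1)/k,j/k]$ are approximated as required by $\frac jkW+\frac1{4d}\sum_lh_{j,l}$.

Write $g_m=\alpha_m+\alpha'_mW+\sum_{j,l}\theta^m_{j,l}h_{j,l}$. Put $\rho=1/(100k^2)$, and call the index $m$ *noisy* if $\|\theta^m\|_2>\rho$.

*Case 1: at least a quarter of the indices are noisy.* Condition on $W=0$, so that $Y=0$. For noisy $m$, the sum $\xi=\sum\theta^m_{j,l}z_{j,l}$ is symmetric, with $\mathbb E\xi^2>\rho^2$ and $\mathbb E\xi^4\le3(\mathbb E\xi^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(|\xi|\ge\rho/2)\ge3/16$. By symmetry, $\mathbb P(|g_m|\ge\rho/2)\ge3/32$.

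Let $\pi_+$ and $\pi_-$ be the masses that $\hat F_X$ gives to $[\rho/2,\infty)$ and $(-\infty,-\rho/2]$. Then $\mathbb E(\pi_++\pi_-)\ge3/128$, and
$$\int(\hat F_X-F_X)^2\ge\frac\rho2(\pi_+^2+\pi_-^2)\ge\frac\rho4(\pi_++\pi_-)^2 .$$
Hence $Q\ge c\rho$.

*Case 2: fewer than a quarter of the indices are noisy.* Condition on $W=1$. Let $w$ be the odd function equal to $\min(s,\frac12-s)$ on $[0,\frac12]$ and to zero beyond. Define
$$\Psi(u,s)=\sum_{j\in\mathcal J}u_j\,w(ks-j).$$
We have $|\Psi|\le1/4$. As a function of $s$, $\Psi$ is $k$-Lipschitz and supported on an interval of length one. For the true distribution,
$$\int\Psi\,dF_X=\frac{|\mathcal J|}{4k}\ge\frac18 .$$

Suppose that $m$ is not noisy. Up to a constant, $kg_m=\sum_jb_ju_j$ with $b_j=\sum_l\theta^m_{j,l}$. For $j\in\mathcal J$, we have $n_j\le2k^4$, so $2|b_j|\le2\sqrt{n_j}\,\rho<1/32$. Let $u^{(j)}$ be $u$ with its $j$-th sign flipped. Then
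$$\mathbb E\,\Psi(u,g_m)=\frac12\,\mathbb E\sum_{j\in\mathcal J}u_j\Big[w\big(kg_m(u)-j\big)-w\big(kg_m(u^{(j)})-j\big)\Big].$$
Each bracket is at most $1/32$ in absolute value. It vanishes unless $|kg_m(u)-j|<1$, which happens for at most two values of $j$. Thus $\mathbb E\Psi(u,g_m)\le1/32$.

Using the bound $1/4$ for the noisy indices, we obtain $\mathbb E\int\Psi\,d\hat F_X\le\frac1{16}+\frac1{32}$. Integration by parts and the Cauchy–Schwarz inequality now give
$$\frac1{32}\le\mathbb E\int\Psi\,d(F_X-\hat F_X)\le k\Big(\mathbb E\int(\hat F_X-F_X)^2\Big)^{1/2}.$$
Since $W=1$ has probability $1/2$, we get $Q\ge c/k^2$ in this case too.

**Converse.** Take $M=\lfloor T^{1/5}\rfloor$ and $R=\lfloor T/M\rfloor$. For each level, choose a near-minimizer $f_m\in B\operatorname{conv}(\mathcal H)$ of the pinball risk. Let $g_m$ be $B$ times the average of $R$ base models drawn independently from the mixture defining $f_m$. Then $\mathbb E|g_m(X)-f_m(X)|\le B/\sqrt R$. The pinball loss is 1-Lipschitz, so by (7), some realization satisfies
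$$2\,\mathbb E\operatorname{WIS}(Y,g(X))-\mathcal C_B\le\frac B{2M^2}+\frac{3B}{\sqrt R}\le CBT^{-2/5}.\qquad∎$$
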